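\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}

\title{SUFFICIENCY AND CAUCHY'S EQUATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Harremo\"es says that, on a classical or quantum state
space with at least three letters, a regret function with the
sufficiency property is proportional to information divergence. We
give a short, self-contained proof. Three orthogonal states can be
mixed in two orders, and a single one-sided derivative of the
resulting identity is Cauchy's equation for the logarithm. No earlier
characterization of entropy, divergences or scoring rules is used. The
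optimal payoff need not be differentiable or continuous, and one
argument covers both classical and quantum systems.
\end{abstract}

\section{INTRODUCTION}

Information divergence has been tied to sufficiency since Kullback and
Leibler \cite{KL} showed that a sufficient statistic preserves it.
Harremo\"es and Tishby \cite{HT} turned this invariance into an axiom.
Jiao, Courtade, No, Venkat and Weissman \cite{Jiao} proved that on
three or more letters the axiom singles out information divergence, up
to a factor, among Bregman divergences. Harremo\"es \cite[Thm.~4]{H15}
extended the statement to regret functions and quantum states, and
this is the theorem proved here.

The existing short proofs are reductions to other characterization
theorems. The one in \cite{H15} passes from sufficiency to a local
scoring rule, then to a separable Bregman divergence, and then quotes
\cite{HT}. One could instead quote Fischer's theorem on local scoring
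rules \cite{Fischer}. The proof in \cite[Thm.~14]{H16} addresses both
non-smooth payoffs and the passage to quantum states. It starts from
differentiability almost everywhere, derives differentiability
everywhere from a series of inequalities, applies \cite{Jiao} to each
simplex of commuting states, and then matches the results on
overlapping simplices. In \cite{H17} the theorem is developed into a
list of equivalent conditions for continuous payoffs on finite
dimensional $C^*$-algebras.

An older line of work characterizes entropy by the grouping rule of
Shannon and Faddeev, see \cite{AD}. Tverberg \cite{Tverberg} solved the
associated functional equation by first proving that its integrable
solutions are smooth and then differentiating. The homogeneous form of
the rule, which we shall use, is discussed by Sobieszek \cite{Sob}.
Merging letters is also the starting point in \cite{Jiao}.

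Our simplification comes from combining the homogeneous grouping rule
with the fact that regret is a one-sided derivative. Convexity
guarantees that this derivative exists everywhere, and taking it once
already gives $g(uv)=g(u)+g(v)$. So there is no smoothness to establish
and no characterization to quote. We first recall the setting and
state the theorem, and then prove it in Section~\ref{sec:app}. Two
known formulas for the regret are verified in the appendix.

\section{STATE SPACE}

The quantum state space on $n$ letters consists of the positive
semidefinite complex $n\times n$ matrices of trace one. The classical
state space consists of the diagonal ones. Throughout, $\mathcal S$
stands for either set, and as in \cite{H15} the number $n$ is finite.
States $r$ and $s$ are \emph{orthogonal} if $rs=0$. A \emph{channel} is
a completely positive trace preserving map that takes $\mathcal S$ into
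itself. In the classical case it is a Markov kernel.

Entropy and information divergence are given by
\[
H(s)=-\Tr[s\ln s],\qquad D(r\Vert s)=\Tr[r\ln r-r\ln s],
\]
where $D(r\Vert s)=\infty$ unless the support of $r$ lies in the
support of $s$. We use the convention $0\cdot(\pm\infty)=0$.

\section{OPTIMIZATION}

Each action $a$ in a set $\mathcal A$ has an expected payoff
$\langle a,s\rangle\in[-\infty,\infty)$ that is affine in the state
$s$. The optimal payoff
\[
F(s)=\sup_{a\in\mathcal A}\langle a,s\rangle
\]
is taken to be finite, as it must be for the regret to be defined on
all of $\mathcal S$.

\begin{defn}[\cite{H15}]
The \emph{regret} of acting on $s$ when the true state is $r$ is
\[
D_F(r,s)=F(r)-\sup_{(a_k)}\limsup_{k\to\infty}\langle a_k,r\rangle ,
\]
where $(a_k)$ runs through the sequences of actions with
$\langle a_k,s\rangle\to F(s)$.
\end{defn}

Following a custom in the theory of scoring rules \cite{McC,HB}, we
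extend functions on $\mathcal S$ to positive multiples of states by
homogeneity, so that $F(\lambda s)=\lambda F(s)$ for $\lambda>0$. The
payoffs then become additive, and $F$ becomes convex on the cone of
these multiples. The next two formulas are known, cf.\
\cite[Eq.~(2) and Sec.~5.1]{H17}. Neither involves sufficiency.

\begin{prop}\label{prop:der}
For all states $r$ and $s$,
\begin{equation}\label{eq:der}
D_F(r,s)=F(r)-\lim_{t\downarrow0}\frac{F(s+tr)-F(s)}{t}\in[0,\infty].
\end{equation}
In particular, adding an affine function to $F$ does not change $D_F$.
\end{prop}

\begin{prop}\label{prop:ent}
If $c\ge0$ and $F+cH$ is affine, then $D_F(r,s)=c\,D(r\Vert s)$ for all
states $r$ and $s$.
\end{prop}

We need two textbook facts about finite convex functions
\cite[Secs.~23--24]{Rock}. On an open interval such a function has a
finite right derivative everywhere and is an indefinite integral of it.
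On a finite dimensional convex set it has a supporting affine function
at each relative interior point.

\section{SUFFICIENCY}

A channel $\Phi$ is \emph{sufficient} for a pair of states $(r,s)$ if
some channel $\Psi$ recovers both, that is, $\Psi(\Phi(r))=r$ and
$\Psi(\Phi(s))=s$. The regret has the \emph{sufficiency property} if
\[
D_F(\Phi(r),\Phi(s))=D_F(r,s)
\]
whenever $\Phi$ is sufficient for $(r,s)$.

\begin{thm}[{\cite[Thm.~4]{H15}}]\label{thm:main}
Let $\mathcal S$ be the classical or quantum state space on $n\ge3$
letters, and let $D_F$ have the sufficiency property. Then there are a
constant $c\ge0$ and an affine function $L$ such that, for all
$r,s\in\mathcal S$,
\[
F(s)=-c\,H(s)+L(s)\qquad\text{and}\qquad D_F(r,s)=c\,D(r\Vert s).
\]
\end{thm}

The term $L$ is not displayed in \cite{H15}, but it has to be allowed
because it does not affect the regret. If $F$ is normalized to vanish
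on pure states, then $L=0$.

\section{APPLICATIONS}\label{sec:app}

We prove the theorem by applying sufficiency in turn to scoring rules,
to the grouping of letters, and to spectral decompositions. Its
hypotheses are in force throughout this section.

\subsection{Statistics}

Sufficiency makes the score of a prediction depend only on the weight
given to what actually occurred. This step is a variant of the passage
from sufficiency to locality in \cite{H15,H16,H17}.

\begin{lem}\label{lem:local}
There is a function $g:(0,1)\to[0,\infty]$ such that
\[
D_F\bigl(r,\,tr+(1-t)s\bigr)=g(t)
\]
for all orthogonal states $r,s$ and all $t\in(0,1)$.
\end{lem}

\begin{proof}
Let $(r,s)$ and $(r',s')$ be two orthogonal pairs, and let $P$ be the
projection onto the support of $r$. The map
\[
\Phi(w)=\Tr[Pw]\,r'+\Tr[(I-P)w]\,s'
\]
is a measurement followed by a preparation, so it is a channel. It
sends $r$ to $r'$ and $s$ to $s'$. Exchanging the roles of the pairs
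gives a channel that sends them back. Hence $\Phi$ is sufficient for
$(r,tr+(1-t)s)$, and it maps this pair to $(r',tr'+(1-t)s')$.
\end{proof}

\subsection{Information theory}

Next we calculate how much payoff is lost when two orthogonal states
are mixed.

\begin{lem}\label{lem:mix}
There is a constant $c\ge0$ such that, for all orthogonal states $r,s$
and all $x,y>0$,
\begin{multline}\label{eq:mix}
xF(r)+yF(s)-F(xr+ys)\\
=c\,\bigl((x+y)\ln(x+y)-x\ln x-y\ln y\bigr).
\end{multline}
\end{lem}

\begin{proof}
Call the left side $J(x,y)$. It is finite, concave and homogeneous of
degree one. By \eqref{eq:der} and the homogeneity of $F$, its right
derivative in $x$ is $D_F\bigl(r,\frac{xr+ys}{x+y}\bigr)$, and
similarly in $y$. Thus Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:partial}
\partial_x^+J(x,y)=g\Bigl(\frac{x}{x+y}\Bigr),\qquad
\partial_y^+J(x,y)=g\Bigl(\frac{y}{x+y}\Bigr).
\end{equation}
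In particular $g$ is finite. These derivatives determine $J$ up to an
additive constant, and homogeneity fixes the constant. So $J$ is the
same for all orthogonal pairs.

Take three mutually orthogonal states $e_1,e_2,e_3$ and weights
$x,y,z>0$. The total loss
$xF(e_1)+yF(e_2)+zF(e_3)-F(xe_1+ye_2+ze_3)$ can be calculated by first
mixing $e_1$ with $e_2$, or by first mixing $e_2$ with $e_3$. This
gives the grouping rule
\begin{equation}\label{eq:group}
J(x,y)+J(x+y,z)=J(y,z)+J(x,y+z).
\end{equation}
Take the right derivative in $x$:
\[
g\Bigl(\frac{x}{x+y}\Bigr)+g\Bigl(\frac{x+y}{x+y+z}\Bigr)
=g\Bigl(\frac{x}{x+y+z}\Bigr).
\]
At $(x,y,z)=(uv,\,(1-u)v,\,1-v)$ this reads
\[
g(u)+g(v)=g(uv),\qquad 0<u,v<1 .
\]
So $\tau\mapsto g(e^{-\tau})$ is additive and nonnegative on
$(0,\infty)$. It is therefore linear on the positive rationals and
nondecreasing, hence linear. Thus $g(t)=-c\ln t$ with $c\ge0$. The
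right side of \eqref{eq:mix} is homogeneous and has the derivatives
\eqref{eq:partial} for this $g$, so it equals $J$.
\end{proof}

\subsection{Statistical mechanics}

Any state, classical or quantum, is a mixture of orthogonal pure
states, so it only remains to find $F$ on pure states. For this we
normalize $F$ at the uniform state, as is done for differentiable
functions on the simplex in \cite[Lemma~2]{Jiao}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Subtract from all payoffs an affine function that supports $F$ at
$I/n$. The regret is unchanged, and now $F\ge F(I/n)=0$.

Write a given state as $s=\sum_{i=1}^n p_ie_i$, where the
$e_i\in\mathcal S$ are mutually orthogonal rank one projections with
sum $I$. For any probability vector $q$, we mix the nonzero terms
$q_ie_i$ one at a time. The right sides of \eqref{eq:mix} telescope,
and we get
\[
F\Bigl(\sum_i q_ie_i\Bigr)=\sum_i q_iF(e_i)+c\sum_i q_i\ln q_i .
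\]
Among probability vectors this is minimal at $q=(1/n,\dots,1/n)$, so
the partial derivatives $F(e_i)+c(1-\ln n)$ at that point are all
equal. Since the minimum is $0$, we have $F(e_i)=c\ln n$ for every $i$.
Taking $q=p$ gives
\[
F(s)=c\ln n-c\,H(s).
\]
The constant $c$ comes from Lemma~\ref{lem:mix} and does not depend on
$s$. Proposition~\ref{prop:ent} now gives $D_F(r,s)=c\,D(r\Vert s)$.
\end{proof}

\begin{rem}
The proof applies unchanged to block diagonal matrices, that is, to the
finite dimensional $C^*$-algebras of \cite{H17}. For continuous $F$ it
also works under the weaker hypothesis of \emph{locality} used in
\cite{H16,H17}, where the function $g=g_r$ in Lemma~\ref{lem:local} may
depend on $r$. In that case
$J(x,y)=\int_0^x g_r\bigl(\xi/(\xi+y)\bigr)\,d\xi$ does not change when
$s$ alone is replaced, nor, by symmetry, when $r$ alone is replaced.
Any two orthogonal pairs are linked by such replacements: first make
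$r$ and $r'$ pure, then choose a state $e$ orthogonal to both and pass
through $(r,s)$, $(r,e)$, $(r',e)$, $(r',s')$. So $J$, and with it
$g_r$, is independent of the pair, and the proof continues as before.
\end{rem}

\section{CONCLUSION}

Each hypothesis of the theorem has a definite role. Convexity supplies
the one-sided derivatives and the supporting affine function.
Sufficiency is used once, for channels that make a binary measurement
and prepare one of two states, and it makes the loss from mixing the
same for all orthogonal pairs. The third letter allows mixing in two
orders, which gives \eqref{eq:group} and hence the logarithm. With two
letters that identity is unavailable, and the theorem is known to fail
\cite{Jiao}. Quantum states need no separate treatment, because the
constant $c$ and the supporting affine function are both fixed before a
basis is chosen.

\section*{Appendix}

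\subsection*{Proof of Proposition \ref{prop:der}}

By convexity the quotient in \eqref{eq:der} decreases to a limit $d$ as
$t\downarrow0$, and $F(s+tr)\le F(s)+tF(r)$ gives
$d\in[-\infty,F(r)]$. If $\langle a_k,s\rangle\to F(s)$, then the
inequality $\langle a_k,s\rangle+t\langle a_k,r\rangle\le F(s+tr)$,
valid for all $t>0$, gives $\limsup_k\langle a_k,r\rangle\le d$. This
settles the case $d=-\infty$. If $d$ is finite, choose for $t=1/k$ an
action $a_k$ with
\[
\langle a_k,s\rangle+t\langle a_k,r\rangle
\ge F(s+tr)-t^2\ge F(s)+td-t^2 .
\]
Since $\langle a_k,r\rangle\le F(r)$, we get
$\langle a_k,s\rangle\to F(s)$. Since $\langle a_k,s\rangle\le F(s)$,
we get $\langle a_k,r\rangle\ge d-1/k$. So the bound $d$ is attained.
\qed

\subsection*{Proof of Proposition \ref{prop:ent}}

The right side of \eqref{eq:der} is linear in $F$ and vanishes for
affine $F$, so it is enough to evaluate it for $-H$. Restrict all
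matrices to the support of $r+s$, where $s+tr$ is invertible for $t>0$.
The homogeneous extension of $-H$ takes at $s+tr$ the value
\[
\varphi(t)=\Tr[(s+tr)\ln(s+tr)]-(1+t)\ln(1+t).
\]
This function is continuous for $t\ge0$. For $t>0$ the standard rule
$\frac{d}{dt}\Tr f(s+tr)=\Tr[r\,f'(s+tr)]$, with $f(x)=x\ln x$, gives
\[
\varphi'(t)=\Tr[r\ln(s+tr)]-\ln(1+t).
\]
If $s$ is invertible, this tends to $\Tr[r\ln s]$ as $t\downarrow0$.
Otherwise $r$ has positive weight on the kernel of $s$, so
$D(r\Vert s)=\infty$. In that case, for every $\varepsilon>0$, the
inequality $\ln(s+tr)\le\ln(s+tr+\varepsilon I)$ gives
\[
\limsup_{t\downarrow0}\varphi'(t)\le\Tr[r\ln(s+\varepsilon I)],
\]
and the bound tends to $-\infty$ as $\varepsilon\downarrow0$. In both
cases the mean value theorem shows that the limit in \eqref{eq:der}
equals $\lim_{t\downarrow0}\varphi'(t)$. Hence the right side of
\eqref{eq:der} is $D(r\Vert s)$. \qed

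\end{document}
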